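\documentclass{autart}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\begin{frontmatter}

\title{Periodic event-triggered consensus of first-order agents with individual gains under directed topology: the worst-case slowdown is logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The convergence time of the periodic event-triggered consensus algorithm of Liu, Ji and Zhang is compared with that of periodic communication. Let $T$ be the number of sampling periods needed to halve the largest disagreement when every agent broadcasts at every sampling instant. On every fixed digraph with a spanning tree, and for all parameters and delays admitted by these authors, the event-triggered algorithm needs $O(T(1+\ln T))$ periods. The constant depends only on a margin in the local parameter conditions, and not on the digraph, its size or the sampling period. The logarithm cannot be removed. For every fixed threshold we construct digraphs of bounded in-degree, with gains on many different scales, on which order $T\ln T$ periods are needed and the disagreement first grows by a power of $T$. In the absence of delay, a sufficiently small threshold parameter which decreases like the inverse squared logarithm of time removes both effects, without any knowledge of the topology. The upper bounds are proved by keeping a separate positive series for each agent.
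\end{abstract}

\end{frontmatter}

%======================================================================
\section{Introduction}
%======================================================================
Event-triggered communication allows an agent to stay silent as long as its last broadcast is accurate enough. Its neighbors then act on outdated values. Before replacing periodic communication by such a rule, a designer needs to know how much longer consensus may take, and how far the states may stray in the meantime. If the rule is to be tuned without global information, the answers should hold for all topologies at once.

Distributed event-triggered consensus algorithms for first-order agents were given in \cite{DFJ,SDJ}; see \cite{NGC} for a survey. Event judgements at periodic instants were used in \cite{MC}, and with independent clocks in \cite{MXS}. Nowzari and Cort\'es \cite{NC} compared the squared broadcast error of an agent with its mean squared disagreement from its neighbors. They obtained an exponential rate on weight-balanced digraphs in terms of the symmetrized Laplacian matrix. Digraphs which only contain a spanning tree were treated component by component in \cite{YLC}. Liu, Ji and Zhang \cite{LJZ} evaluated the threshold of \cite{NC} one period earlier, and divided each gain by the in-degree and the sampling period. By summing a positive series, they proved consensus under any topology with a spanning tree and for any sampling period, with conditions that each agent can check alone. They gave no convergence time. More recently, triggers were designed in \cite{NO} to keep a quadratic cost within a prescribed ratio of its value under full communication.

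The Lyapunov function in \cite{LJZ} weights the agents by a left eigenvector of the Laplacian matrix. These weights can be exponentially small in the number of agents, and they vanish outside the root component. A convergence time for the worst agent derived in this way therefore contains constants of the topology which need not reflect the speed of periodic communication. We know of no earlier bound for this trigger that is uniform over unbalanced digraphs.

This paper determines the worst-case slowdown of the algorithm of \cite{LJZ}. Let $T$ be the number of periods in which delay-free periodic communication halves the largest disagreement, and let $\sigma$ be the largest threshold parameter.
\begin{itemize}
\item First, under any fixed topology with a spanning tree, the event-triggered algorithm halves the disagreement within $CT(1+\sqrt{\sigma}\ln T)$ periods (Theorem \ref{th.2}). Here $C$ depends only on a margin in the local parameter conditions. With the delays admitted in \cite{LJZ}, the bound $CT(1+\ln T)$ holds (Theorem \ref{th.5}).
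\item Second, the order $T\ln T$ is attained for every fixed $\sigma\in(0,1)$ (Theorem \ref{th.3}). In the same networks the disagreement grows by a power of $T$, which is exponential in the number of agents, although it never grows under periodic communication. These networks have bounded in-degree and use the freedom of the agents to choose very different gains.
\item Third, without delay, threshold parameters at most $10^{-8}/\ln^2(l+2)$ at the $l$th sampling instant give the bound $20T$ and a uniformly bounded overshoot (Theorem \ref{th.4}). This rests on an estimate, valid for small thresholds on every digraph, of the distance between the event-triggered and the periodic trajectories (Theorem \ref{th.1}).
\end{itemize}

Our starting point is the positive series of \cite{LJZ}. We keep one series for each agent and show that the vector of their sums obeys a maximum principle on the digraph. For small thresholds, squares are replaced by high powers. The use of one convex function of both a sequence and its transform is borrowed from Burkholder's method for martingales \cite{Bur}, and the function $\Psi_a$ below is a shifted power in the sense of \cite{DE}. Related questions for Markov chains concern the accumulation of rounding errors \cite{RSW} and the sensitivity of mixing times to edge weights \cite{DP}.

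\textsl{Notations:} $\mathcal{I}_n=\{1,\ldots,n\}$, $\mathbb{N}$ is the set of nonnegative integers, and $\one$ is the vector of ones. The Euclidean and maximum norms are $|\cdot|$ and $\|\cdot\|_\infty$, and $\osc(x)=\max_ix_i-\min_ix_i$. Squares of vectors in $\mathbb{R}^n$, and inequalities between such vectors, are taken entrywise. Numerical constants are not optimized.

%======================================================================
\section{Preliminaries}
%======================================================================
We recall the algorithm of \cite{LJZ} and then define the two times to be compared.

Let $G$ be a fixed digraph on the agents $v_1,\ldots,v_n$. Put $a_{ij}=1$ if $v_i$ receives the broadcasts of $v_j\neq v_i$, in which case $v_j$ is a {\it neighbor} of $v_i$, and $a_{ij}=0$ otherwise. The {\it in-degree} is $d_i=\sum_ja_{ij}$. The digraph has a {\it spanning tree} if information can travel from some agent to all the others. Define the stochastic matrix $P=[p_{ij}]$ by $p_{ij}=a_{ij}/d_i$ if $d_i>0$, and by $p_{ii}=1$ if $d_i=0$.

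The state $z_i\in\mathbb{R}$ of $v_i$ is constant on $[0,\tau]$ and then obeys
\begin{equation}\label{alg}
\dot z_i(t)=\frac{\delta_i}{h}\sum_{j=1}^np_{ij}[\hat z_j(t-\tau)-\hat z_i(t-\tau)],\quad t\geq\tau .
\end{equation}
Here $h>0$ is the sampling period, $\tau\in[0,h)$ is the delay, $\delta_i\in(0,\frac12)$ is the gain, and $\hat z_i(t)$ is the last value broadcast by $v_i$ up to and including time $t$. Write
\[
y(l)=\hat z(lh),\qquad Q_i(l)=\sum_{j=1}^np_{ij}[y_j(l)-y_i(l)]^2,\qquad Q_i(-1)=0 .
\]
All agents broadcast at time $0$. For $l\geq1$, agent $v_i$ has an {\it event} and broadcasts $z_i(lh)$ if and only if
\begin{equation}\label{trig}
[z_i(lh)-y_i(l-1)]^2>\frac{\sigma_i}{4}Q_i(l-1).
\end{equation}
The condition for consensus in \cite{LJZ}, besides a spanning tree, is
\begin{equation}\label{cond}
\sigma_i>0,\qquad \sigma_i+2\delta_i+4\delta_i\tau/h<1,\qquad i\in\mathcal{I}_n .
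\end{equation}
The triangle and Jensen inequalities give, for $r\geq2$,
\begin{equation}\label{Qb}
\sqrt{Q_i(l)}\leq|y_i(l)|+\Big(\sum_jp_{ij}|y_j(l)|^r\Big)^{1/r}.
\end{equation}

Let $W=I-\mathrm{diag}\{\delta_1,\ldots,\delta_n\}(I-P)$. If $\tau=0$ and all agents broadcast at all sampling instants, then $z(lh)=W^lz(0)$. The {\it periodic halving time} is
\[
T=\min\{k\geq1:\ \osc(W^kx)\leq\tfrac12\osc(x)\ \mbox{for all}\ x\in\mathbb{R}^n\}.
\]
Up to an absolute factor, it is the mixing time of the Markov chain $W$ \cite{LP}. The {\it event-triggered halving time} $T_{\rm e}$ is the least integer $k$ such that every solution of (\ref{alg}) and (\ref{trig}) satisfies $\osc(z(t))\leq\frac12\osc(z(0))$ for all $t\geq kh$.

If $G$ has a spanning tree, then $W$ has one closed class and a positive diagonal. Hence $W^k\to\one\pi^\top$ for a probability vector $\pi$ with $\pi^\top W=\pi^\top$, and $T$ is finite. We then put $c=\pi^\top z(0)$, which is the consensus value found in \cite{LJZ}. The following facts are standard.

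\begin{lem}\label{lm.1}
(i) $\|W^k(I-W)\|_\infty\leq(k+1)^{-1/2}$ for $k\in\mathbb{N}$.\\
(ii) If $G$ has a spanning tree, $\nu\in\mathbb{N}$ and $k\geq\nu T$, then
\[
|(W^kx)_i-\pi^\top x|\leq2^{-\nu}\osc(x),\qquad \sum_j|(W^k)_{ij}-\pi_j|\leq2^{1-\nu}.
\]
\end{lem}
\textbf{Proof.} (i) The matrix $W'=2W-I$ is stochastic. With $b_j=2^{-k}\binom kj$ we have $W^k(I-W)=\frac12\sum_j(b_j-b_{j-1})W'^j$. The norm of this sum is at most $\max_jb_j\leq(k+1)^{-1/2}$.

(ii) The number $\pi^\top x$ is an average of the entries of $W^kx$, and $\osc(W^kx)\leq2^{-\nu}\osc(x)$. The second inequality follows by taking a vector of signs for $x$. \hfill$\Box$

%======================================================================
\section{Systems without time delay}
%======================================================================
In this section $\tau=0$. Put $x(l)=z(lh)$, $e=x-y$ and $\theta_i=\frac12\sqrt{\sigma_i}$. Then, for $l\in\mathbb{N}$,
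\begin{equation}\label{sys}
x(l+1)=x(l)+(W-I)y(l),\qquad |e_i(l)|\leq\theta_i\sqrt{Q_i(l-1)} .
\end{equation}
The states are affine between sampling instants, so it suffices to estimate $x(l)$. All upper bounds will be derived from (\ref{sys}) alone. These relations are preserved when $x$ and $y$ are multiplied by a common factor or shifted by a common multiple of $\one$. We write $\sigma=\max_i\sigma_i$.

\subsection{Systems under an arbitrary topology}
Fix $r\geq2$. For $a,b\in\mathbb{R}^2$ and $u\geq0$, define
\[
B(b,a)=|b|^r-|a|^r-r|a|^{r-2}a^\top(b-a),\qquad \Psi_a(u)=\max\{|a|^{r-2}u^2,\,u^r\}.
\]
The function $\Psi_a(u)$ is increasing in $u$ and convex in $u^2$, and $\Psi_a(su)\leq s^2\Psi_a(u)$ for $0\leq s\leq1$. Moreover,
\begin{equation}\label{breg}
\Psi_a(|b-a|/2)\leq B(b,a)\leq\tfrac32\Psi_a(r|b-a|).
\end{equation}
Indeed, convexity of $t\mapsto t^{r/2}$ gives $B(b,a)\geq\frac r2|a|^{r-2}|b-a|^2$. Clarkson's inequality $|a|^r+|b|^r\geq2|\frac{a+b}2|^r+2|\frac{b-a}2|^r$ and $B(\frac{a+b}2,a)\geq0$ give $B(b,a)\geq2|\frac{b-a}2|^r$. For the upper bound, Taylor's formula gives $B(b,a)\leq\frac{r^2}2(|a|+|b-a|)^{r-2}|b-a|^2$. It remains to use $|a|+|b-a|\leq(1+\frac1r)\max\{|a|,r|b-a|\}$ and $(1+\frac1r)^{r-2}<3$.

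The next lemma is a dissipation inequality for a single agent.

\begin{lem}\label{lm.2}
Suppose that $X_i(k),Y_i(k)\in\mathbb{R}^2$ and $E_i=X_i-Y_i$ satisfy, for $i\in\mathcal{I}_n$ and $k\in\mathbb{N}$,
\begin{align*}
X_i(k+1)&=X_i(k)+\delta_i\sum_jp_{ij}[Y_j(k)-Y_i(k)],\\
|E_i(k+1)|&\leq\frac1{20r}\Big(\sum_jp_{ij}|Y_j(k)-Y_i(k)|^2\Big)^{1/2}.
\end{align*}
Let $S_i=|X_i|^r+2\delta_i\Psi_{X_i}(2r|E_i|)$ and $U_i=|Y_i|^r$. Then
\[
S(k+1)\leq S(k)+(W-I)U(k).
\]
\end{lem}
\textbf{Proof.} Fix $i$ and $k$. Write $X,Y,E$ for the values of agent $v_i$ at time $k$, and $X^+,E^+$ for those at time $k+1$. Let $\phi(b)=B(b,X^+)\geq0$ and $\bar\phi=\sum_jp_{ij}\phi(Y_j)$. The difference $|b|^r-\phi(b)$ is affine in $b$, and $\phi(X^+)=0$. Hence the update rule gives
\begin{equation}\label{a1}
\frac{|X^+|^r-|X|^r}{\delta_i}-\sum_jp_{ij}(|Y_j|^r-|Y|^r)
=-\frac{\phi(X)}{\delta_i}-\bar\phi+\phi(Y)\leq-2\phi(X)-\bar\phi+\phi(Y).
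\end{equation}
Put $g=(\sum_jp_{ij}|Y_j-Y|^2)^{1/2}$. Then $g\leq(\sum_jp_{ij}|Y_j-X^+|^2)^{1/2}+|Y-X^+|$, and one of these two terms is at least $g/2$. Jensen's inequality and (\ref{breg}) therefore give $\Psi_{X^+}(g/4)\leq\bar\phi+\phi(Y)$. Since $2r|E^+|\leq\frac25\cdot\frac g4$,
\begin{equation}\label{a2}
2\Psi_{X^+}(2r|E^+|)\leq\tfrac13[\bar\phi+\phi(Y)].
\end{equation}
Finally, expand $\phi$ around $X$. The linear terms cancel in $\phi(X-E)+\frac12\phi(X+2E)$, so
\begin{equation}\label{a3}
\phi(Y)\leq\tfrac32\phi(X)+B(X-E,X)+\tfrac12B(X+2E,X)\leq\tfrac32\phi(X)+\tfrac98\Psi_X(2r|E|).
\end{equation}
The right sides of (\ref{a1}) and (\ref{a2}) add up to at most $\frac43\phi(Y)-2\phi(X)$. By (\ref{a3}), this is at most $2\Psi_X(2r|E|)$. Multiplication by $\delta_i$ gives the conclusion. \hfill$\Box$

We now compare a solution with the periodic trajectories that start from it at various times $m$.

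\begin{lem}\label{lm.3}
Let $r\geq2$, $0<\theta\leq1/(40r)$, and let $K\geq1$ be an integer. Let $\omega_m\geq0$, $m\geq m_0$, be weights of which finitely many are nonzero. Suppose that (\ref{sys}) holds for $l\geq m_0$ with $\theta$ in place of $\theta_i$. Put
\[
Z=\max_i\Big(\sum_m\omega_m\big[|x_i(m)|+\sqrt{Q_i(m-1)}\big]^r\Big)^{1/r}.
\]
Then, for every $i$ and for both $f=x$ and $f=y$,
\[
\Big(\sum_m\omega_m\sum_{k=0}^K|f_i(m+k)-(W^kx(m))_i|^r\Big)^{1/r}\leq100\,r\theta K^{1/r}Z .
\]
\end{lem}
\textbf{Proof.} Define $\Lambda>0$ by $\sqrt{1+\Lambda^2}=1/(20r\theta)\geq2$. Then $1/\Lambda\leq24r\theta$. Set
\begin{align*}
X_i^m(k)&=\big(x_i(m+k),\ \Lambda[x_i(m+k)-(W^kx(m))_i]\big),\\
Y_i^m(k)&=\big(y_i(m+k),\ \Lambda[y_i(m+k)-(W^kx(m))_i]\big).
\end{align*}
Both coordinates obey the update rule of Lemma \ref{lm.2}, and
\begin{equation}\label{Eb}
|E_i^m(k)|=\sqrt{1+\Lambda^2}\,|e_i(m+k)|\leq\frac{\sqrt{Q_i(m+k-1)}}{20r}.
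\end{equation}
Thus Lemma \ref{lm.2} applies, and $S^m(k)\leq S^m(0)+(W-I)\sum_{j<k}U^m(j)$. Summing over $0\leq k\leq2K$ and over $m$, we get
\begin{equation}\label{a4}
\sum_m\omega_m\sum_{k=0}^{2K}S^m(k)\leq(2K+1)\sum_m\omega_mS^m(0)+(W-I)\sum_m\omega_m\sum_{k=0}^{2K}(2K-k)U^m(k).
\end{equation}
For an array $F$, write $\|F_i\|^r=\sum_m\omega_m\sum_{k=0}^{2K}(1-\frac k{2K})|F_i^m(k)|^r$. Choose $i$ which maximizes $\|Y_i\|$, and call the maximum $N$. Since $W$ is stochastic, the $i$th entry of the last term in (\ref{a4}) is nonpositive. Also $|X_i^m(0)|=|x_i(m)|$, so (\ref{Eb}) gives $\sum_m\omega_mS_i^m(0)\leq2Z^r$. Therefore $\|X_i\|^r\leq6KZ^r$.

The weights $1-\frac k{2K}$ decrease in $k$. Treating $k=0$ separately, we obtain $\|E_i\|\leq(Z+2N)/40$ from (\ref{Qb}) and (\ref{Eb}). The inequality $N\leq\|X_i\|+\|E_i\|$ now yields $N\leq2.61K^{1/r}Z$. The weights are at least $\frac12$ for $k\leq K$, so for every agent $v_j$,
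\[
\Big(\sum_m\omega_m\sum_{k=0}^K|Y_j^m(k)|^r\Big)^{1/r}\leq3.7K^{1/r}Z .
\]
The second coordinate gives the conclusion for $f=y$, with $90$ in place of $100$. The first coordinate and (\ref{Qb}) bound the same norm of $e_j(m+k)$ by $\theta(Z+7.4K^{1/r}Z)\leq5r\theta K^{1/r}Z$. This gives the conclusion for $f=x$. \hfill$\Box$

\begin{thm}\label{th.1}
Let $G$ be any digraph, $\tau=0$ and $0<\sigma\leq1/1600$. For $2\leq r\leq1/(20\sqrt\sigma)$ and $l\geq1$, every solution of (\ref{alg}) and (\ref{trig}) satisfies
\[
\|x(l)-W^lx(0)\|_\inf\leq25\,r\sqrt\sigma\;l^{1/r}\osc(x(0)).
\]
In particular, the left side is at most $70\sqrt\sigma\,(\ln l)\,\osc(x(0))$ if $2\leq\ln l\leq1/(20\sqrt\sigma)$.
\end{thm}
\textbf{Proof.} Shift the states so that $\|x(0)\|_\infty=\frac12\osc(x(0))$. Apply Lemma \ref{lm.3} with the single weight $\omega_0=1$, with $K=l$ and with $\theta=\frac12\sqrt\sigma$. For the last statement, take $r=\ln l$. \hfill$\Box$

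\subsection{Systems under a topology with a spanning tree}
The thresholds need no longer be small. Define the margin
\begin{equation}\label{gam}
\gamma=\min_i(1-\delta_i-2\theta_i).
\end{equation}
Condition (\ref{cond}) implies $\gamma>0$, because $2\theta_i\leq(1+\sigma_i)/2$.

\begin{thm}\label{th.2}
Suppose that $G$ has a spanning tree, $\tau=0$ and (\ref{cond}) holds. Let $\theta=\max_i\theta_i$ and $\alpha=\min\{\frac12,4000\theta\}$. There are $C,\lambda>0$, depending only on a positive lower bound for $\gamma$, such that every solution of (\ref{alg}) and (\ref{trig}) satisfies
\begin{align}
\sum_{l=0}^\infty\exp(2\lambda l/T)\,[x_i(l)-c]^2&\leq CT\,\osc(x(0))^2,\quad i\in\mathcal{I}_n,\label{r1}\\
\|x(l)-c\one\|_\infty&\leq CT^\alpha\exp(-\lambda l/T)\,\osc(x(0)),\quad l\in\mathbb{N}.\label{r2}
\end{align}
Moreover, $T_{\rm e}\leq CT(1+\sqrt\sigma\ln T)$.
\end{thm}
\textbf{Proof.} We use only (\ref{sys}) and $\delta_i+2\theta_i\leq1-\gamma$. We may assume $c=0$ and $\|x(0)\|_\infty\leq1$, and replace $\osc(x(0))$ by $1$ in the bounds. Then $\pi^\top x(l)=0$ for all $l$.

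{\it Step 1: a quadratic inequality for each agent.} Suppose that $a^+=a+(W-I)b$ in $\mathbb{R}^n$. Put $f_i=\sum_jp_{ij}(b_j-b_i)$ and $\Gamma_i=\sum_jp_{ij}(b_j-b_i)^2\geq f_i^2$. Expanding the squares gives
\begin{equation}\label{id}
(a_i^+)^2-a_i^2=((W-I)b^2)_i+\delta_i[-\Gamma_i+2(a_i-b_i)f_i+\delta_if_i^2].
\end{equation}
For $(a,b)=(x(l),y(l))$ we have $2e_if_i\leq\theta_i[Q_i(l-1)+Q_i(l)]$. Hence the quantities $S_i(l)=x_i(l)^2+\delta_i\theta_iQ_i(l-1)$ satisfy
\begin{equation}\label{b1}
S_i(l+1)-S_i(l)\leq((W-I)y(l)^2)_i-\gamma\delta_iQ_i(l).
\end{equation}

{\it Step 2: the weighted average.} Let $V=\pi^\top S$ and $D=\sum_i\pi_i\delta_iQ_i$. By (\ref{b1}), $V(l+1)\leq V(l)-\gamma D(l)$, which is a form of the positive series estimate in \cite{LJZ}. Fix $m\geq1$ and put $K=4T$. Apply (\ref{id}) to
\[
a=x(m+k)-W^kx(m),\qquad b=y(m+k)-W^kx(m).
\]
The bracket in (\ref{id}) is at most $2e_if_i-\frac12f_i^2\leq2e_i^2\leq\frac12Q_i(m+k-1)$. Averaging with $\pi$ and summing over $k<K$ gives
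\[
\pi^\top[x(m+K)-W^Kx(m)]^2\leq\frac12\sum_{l=m-1}^{m+K-2}D(l).
\]
By Lemma \ref{lm.1}(ii) and the Cauchy--Schwarz inequality,
\[
(W^Kx(m))_i^2=\Big(\sum_j[(W^K)_{ij}-\pi_j]x_j(m)\Big)^2\leq\frac18\sum_j[(W^K)_{ij}+\pi_j]x_j(m)^2 .
\]
Thus $\pi^\top[W^Kx(m)]^2\leq\frac14V(m)$. It follows that
\[
V(m+K)\leq\frac12V(m)+\sum_{l=m-1}^{m+K-1}D(l)\leq\frac12V(m-1)+\frac{V(m-1)-V(m+K)}{\gamma}.
\]
So $V(m+K)\leq(1-\gamma/4)V(m-1)$. As $V$ is nonincreasing and $K+1\leq5T$,
\begin{equation}\label{b2}
V(l)\leq2\exp(-\gamma l/(20T)).
\end{equation}

{\it Step 3: every agent.} Choose an integer $\nu$ with $2^{-\nu/2}\leq\gamma/8$, and then $\mu\in(0,\gamma/40]$ with $\sqrt{6\nu\mu}\leq\gamma/8$. Put $\rho=1+\mu/T$. For a finite horizon $L$, let
\[
F_i=\sum_{l=0}^L\rho^ly_i(l)^2,\qquad N^2=\max_iF_i .
\]
By (\ref{Qb}), $\sum_{l\leq L}\rho^lQ_i(l-1)\leq4\rho N^2$. Therefore
\begin{equation}\label{b3}
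\Big(\sum_{l\leq L}\rho^le_i(l)^2\Big)^{1/2}\leq(1-\gamma)\sqrt\rho\,N\leq(1-\gamma/2)N .
\end{equation}
In particular $\sum_{l\leq L}\rho^lx_i(l)^2\leq4N^2$ and $\sum_{l\leq L}\rho^lS_i(l)\leq6N^2$. Multiplying (\ref{b1}) by $\rho^l$ and summing by parts, we find
\[
(I-W)F\leq S(0)+\frac\mu T\sum_{l\leq L}\rho^lS(l)\leq\Big(1+\frac{6\mu N^2}T\Big)\one .
\]
Iterate this inequality $\nu T$ times and apply Lemma \ref{lm.1}(ii) to $F$. The result is
\[
N^2\leq\pi^\top F+2^{-\nu}N^2+\nu T+6\nu\mu N^2 .
\]
By (\ref{b2}) and (\ref{b3}), $\sqrt{\pi^\top F}\leq C_1\sqrt T+(1-\gamma/2)N$, where $C_1$ depends only on $\gamma$. Taking square roots, we obtain $N\leq(C_1+\sqrt\nu)\sqrt T+(1-\gamma/4)N$. This bound on $N$ does not depend on $L$, and (\ref{r1}) follows for any $\lambda\leq\mu/4$. Keeping one term of the series proves (\ref{r2}) when $\alpha=\frac12$.

{\it Step 4: small thresholds.} Suppose that $\alpha=4000\theta<\frac12$. Now put $r=1/\alpha$, $K=12T$ and $\rho=2^{1/K}$. For a horizon $L\geq K$, define
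\[
\|f\|=\max_i\Big(\sum_{l=0}^L|\rho^lf_i(l)|^r\Big)^{1/r}.
\]
By (\ref{Qb}), the sequence $\sqrt{Q_i(l-1)}$ has norm at most $3\|y\|$, and so $\|x\|\leq2\|y\|$. For $K\leq l\leq L$ and $K/2<k\leq K$, write
\[
y_i(l)=\sum_j[(W^k)_{ij}-\pi_j]x_j(l-k)+\big[y_i(l)-(W^kx(l-k))_i\big].
\]
Take the norm $(\frac2K\sum_k\sum_l|\rho^l\,\cdot\,|^r)^{1/r}$ over these $k$ and $l$, and use $\rho^l\leq2\rho^{l-k}$. By Lemma \ref{lm.1}(ii), the first term contributes at most $2\cdot2^{-5}\|x\|\leq\frac18\|y\|$. For the second, use Lemma \ref{lm.3} with $\omega_m=\rho^{rm}$, $0\leq m\leq L$. Then $Z\leq5\|y\|$, and the contribution is at most $2\sqrt2\cdot500r\theta\|y\|\leq\frac38\|y\|$.

Lemma \ref{lm.3} with the single weight $\omega_0=1$ shows that the times $l<K$ contribute at most $3K^{1/r}$ to $\|y\|$. Hence $\|y\|\leq3K^{1/r}+\frac12\|y\|$, and $\|x\|\leq12K^{1/r}$. As $L$ is arbitrary,
\[
\|x(l)\|_\infty\leq12(12T)^\alpha2^{-l/(12T)},\quad l\in\mathbb{N}.
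\]
This proves (\ref{r2}). The bound on $T_{\rm e}$ follows, after enlarging $C$, because $\alpha\leq2000\sqrt\sigma$. \hfill$\Box$

\begin{rem}\label{rm.1}
For periodic communication, the definition of $T$ bounds the sum of squared errors of each agent by a constant times $T\,\osc(x(0))^2$. By (\ref{r1}), this guarantee survives event-triggering up to a constant, even for agents with $\pi_i=0$. The factor $T^\alpha$ in (\ref{r2}) can thus only be caused by peaks which, at each agent, are short compared with $T$.
\end{rem}

\subsection{Systems attaining the logarithmic slowdown}
We show that such peaks occur under the exact rule (\ref{trig}). Fix $\sigma\in(0,1)$, give every agent the threshold parameter $\sigma$, and put
\[
\theta=\tfrac12\sqrt\sigma,\qquad d=\lceil256/\sigma\rceil,\qquad \epsilon=1/d\leq\theta^2/64 .
\]
The network contains a {\it leader}, which has no neighbors and rests at $0$. A {\it stage} attached to an agent consists of $d-1$ {\it relays} and one {\it output agent}, all with initial state $0$. The only neighbor of each relay is the given agent. The neighbors of the output agent are the relays and the leader.

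The output agent will oscillate around the mean of its neighbors, with an amplitude larger than the loss caused by the leader. A much faster stage then sees the top of this oscillation as a constant input. To make this precise, let $H>0$, and let $t\geq L\geq1$ be integers. We say that a sequence $u$ has an {\it $(H,L)$-step at $t$} if
\begin{itemize}
\item $u=H'$ on $[t-L,t)$ and $u=H$ on $[t,t+L)$, where $|H-H'|\geq\epsilon H$;
\item $|u(l)|\leq2H\exp((t-l)/L)$ for $0\leq l<t$.
\end{itemize}

\begin{lem}\label{lm.4}
There are integers $K_1,K_2,L_0\geq2$, depending only on $\sigma$, with the following property. Let $L'\geq L_0$ be an integer, $R=K_2L'$ and $L=K_1R$. Attach a stage with relay gain $1/R$ and output gain $1/L'$ to an agent whose broadcast sequence $u$ has an $(H,L)$-step at $t$. Then the broadcast sequence of the output agent has an $(H^*,L')$-step at some $t^*\geq t$, with $H^*\geq(1+\epsilon)H$.
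\end{lem}
\textbf{Proof.} By scaling, assume $H=1$. All relays have the same trajectory, which we mark by the index $1$. The output agent has the index $2$. The constants are chosen in the order $M,N,N',K_1,K_2,L_0$, with $K_1$ a multiple of $8$.

{\it Step 1: a bound on the past.} Let $\|f\|=\max_{0\leq l<t+L}\exp((l-t)/L)|f(l)|$, so that $\|u\|\leq3$. Consider an agent $v_i$ of the stage, and let $A$ bound the norms of the broadcast sequences of its neighbors. We have
\[
x_i(l+1)=(1-\delta_i)x_i(l)+\delta_i\Big[\sum_jp_{ij}y_j(l)+e_i(l)\Big],\qquad \delta_iL\geq K_1 .
\]
With $\mu=K_1/(K_1-1)\geq\exp(1/L)$, it follows that
\[
\|x_i\|\leq\mu(A+\|e_i\|),\qquad \|e_i\|\leq\theta\mu(A+\|y_i\|),\qquad \|y_i\|\leq\|x_i\|+\|e_i\| .
\]
For large $K_1$ we have $(1+\mu)\mu\theta\leq\frac12+\theta<1$. Then $\|x_i\|$ and $\|y_i\|$ are at most $A$ times a constant depending only on $\sigma$. Applying this to the relays and then to the output agent, we obtain $M=M(\sigma)\geq3$ such that
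\begin{equation}\label{c1}
|f(l)|\leq M\exp((t-l)/L),\qquad 0\leq l<t+L,\quad f\in\{u,x_1,y_1,x_2,y_2\}.
\end{equation}

{\it Step 2: the relays.} If $u(l-1)=U$, then $|e_1(l)|\leq\theta|y_1(l)-U|$, whether or not there is an event at $l$. Hence $y_1(l)-U=\chi[x_1(l)-U]$ for some $\chi\in[\frac23,2]$. If also $u(l)=U$, then
\[
x_1(l+1)-U=(1-\chi/R)[x_1(l)-U].
\]
With $U=H'$, this gives $|x_1(t)-H'|\leq6M\exp(-K_1/2)$. Also $|x_1(t+1)-x_1(t)|\leq2M/R$. For large $K_1$ and $L_0$ both bounds are at most $\epsilon/4$, and so $\epsilon/2\leq|x_1(t+1)-1|\leq2M$.

Now take $U=1$. On $J=[t+L/2,t+L)$ the sequence $\zeta=y_1-1$ has constant sign, and
\begin{equation}\label{c2}
\tfrac\epsilon3\exp(-3K_1)\leq|\zeta(l)|\leq s,\qquad s=4M\exp(-K_1/4).
\end{equation}
Moreover, $|\zeta(l+3R)|\leq3\exp(-2)|\zeta(l)|\leq\frac12|\zeta(l)|$ when $l$ and $l+3R$ lie in $J$.

{\it Step 3: the output agent cannot stay silent.} Divide $J$ into $K_1/8$ blocks $[b,b+4R)$. Suppose that $y_2$ is constant on one block. Then the increments of $x_2$ over $[b,b+R-1]$ and over $[b+3R,b+4R-1]$ differ by
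\[
\frac{1-\epsilon}{L'}\Big|\sum_{l=b}^{b+R-2}[\zeta(l)-\zeta(l+3R)]\Big|\geq\frac{K_2\epsilon}{24}\exp(-3K_1).
\]
By (\ref{c1}) they differ by at most $4M$, which is a contradiction for large $K_2$. So the output agent has at least $K_1/8$ events $l_0<l_1<\cdots$ in $J$.

{\it Step 4: the oscillation.} Put $w_k=y_2(l_k)-(1-\epsilon)$ and $v=\epsilon(1-\epsilon)$. For $l_k\leq l<l_{k+1}$,
\begin{equation}\label{c3}
x_2(l+1)-x_2(l)=\frac{-w_k+(1-\epsilon)\zeta(l)}{L'},\qquad \Big|\sqrt{Q_2(l)}-\sqrt{w_k^2+v}\Big|\leq s .
\end{equation}
One increment of $x_2$ has size at most $2M/L'$. By (\ref{trig}), the jump $|w_{k+1}-w_k|$ therefore differs from $\theta\sqrt{w_k^2+v}$ by at most $s+2M/L'$. If $|w_k|>s$, the jump has the sign of $-w_k$. Otherwise its sign affects $|w_{k+1}|$ by at most $2s$. In both cases,
\begin{equation}\label{c4}
\big||w_{k+1}|-g(|w_k|)\big|\leq\eta,\qquad g(a)=\big|\theta\sqrt{a^2+v}-a\big|,\qquad \eta=3s+2M/L' .
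\end{equation}
For $a>0$, the derivative of $\theta\sqrt{a^2+v}-a$ lies in $(-1,0)$. Hence $|g(a)-g(b)|<|a-b|$ for distinct $a,b\geq0$. The fixed point of $g$ is
\[
a_*=\theta\sqrt{v/(4-\theta^2)}\in[3\epsilon,\tfrac14].
\]
By compactness, $g$ reduces the distance to $a_*$ by a fixed amount on each compact set not containing $a_*$. So there is $N\geq1$ whose iterate satisfies $|g^N(a)-a_*|\leq a_*/8$ on $[0,M+1]$.

Let $N'=\lceil2\ln M\rceil$. Take $K_1\geq8(N+N'+3)$ and $L_0$ so large that $\eta\leq a_*/(8N)$. Since $g$ is $1$-Lipschitz, $N$ applications of (\ref{c4}), starting from $|w_{k-N}|\leq M+1$, give
\[
\tfrac34a_*\leq|w_k|\leq\tfrac54a_*,\qquad k\geq N .
\]
Each jump is at least $\theta\sqrt v-s>a_*/2$, so the signs of these $w_k$ alternate. Their jumps are thus at least $\frac32a_*$. By (\ref{c3}), the increments of $x_2$ between these events are at most $\frac32a_*/L'$. Hence $l_{k+1}-l_k\geq L'$ for $k\geq N$.

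{\it Step 5: the new step.} Choose $k\in\{N+N',N+N'+1\}$ with $w_k>0$. Put $t^*=l_k$ and $H^*=1-\epsilon+w_k\in[1+\epsilon,2]$. The sequence $y_2$ is constant on $[t^*-L',t^*)$ and on $[t^*,t^*+L')$, and it jumps at $t^*$ by at least $\frac32a_*\geq\epsilon H^*$. For $l_N\leq l<t^*$ we have $|y_2(l)|\leq2$. For $l<l_N$ we have $t^*-l\geq N'L'$, and (\ref{c1}) gives
\[
|y_2(l)|\leq\exp\Big(\frac{N'}2+\frac{t^*-l}{2L'}\Big)\leq\exp\Big(\frac{t^*-l}{L'}\Big).
\]
Thus $y_2$ has an $(H^*,L')$-step at $t^*$. \hfill$\Box$

\begin{thm}\label{th.3}
Let $\tau=0$, $\sigma\in(0,1)$ and $d=\lceil256/\sigma\rceil$. There is $\beta>0$ such that, for every sufficiently large integer $k$, there exist a digraph with a spanning tree, with $kd+2$ agents and in-degrees at most $d$, and gains $\delta_i$, with the following properties when all $\sigma_i=\sigma$.\\
(i) Condition (\ref{cond}) holds, $\gamma\geq(1-\sqrt\sigma)/2$, and $\beta k\leq\ln T\leq k/\beta$.\\
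(ii) Some solution of (\ref{alg}) and (\ref{trig}) with $\osc(x(0))=1$ satisfies $\sup_l\osc(x(l))\geq T^\beta$.\\
(iii) The same solution has $\osc(x(l))\geq1$ at some $l\geq\beta T\ln T$. In particular, $T_{\rm e}\geq\beta T\ln T$.
\end{thm}
\textbf{Proof.} Take the constants of Lemma \ref{lm.4}, and put $K=K_1K_2$ and $L=L_0K^k$. We may enlarge $L_0$, depending only on $\sigma$. Add to the leader a {\it source agent}, with initial state $1$ and gain $\delta_0=\theta/(L-\frac12)$, whose only neighbor is the leader. Attach $k$ stages in series: the first to the source agent, and each further one to the preceding output agent. The $j$th stage has $L'=L_0K^{k-j}$. All gains, including the irrelevant gain of the leader, can be taken at most $1/L_0$. So (\ref{cond}) and the bound on $\gamma$ hold for large $L_0$.

The Markov chain $W$ is absorbed at the leader. Its mean holding time at any other agent is $1/\delta_i$, so its mean absorption time is at most $L/\theta+2L$. Markov's inequality gives $T\leq2(L/\theta+2L)+1$. On the other hand, $\osc(W^lx(0))\geq(1-\delta_0)^l\geq1-l/L$, so $T\geq L/2$. Thus $T$ has the order of $K^k$, which gives (i).

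By (\ref{trig}), the source agent broadcasts exactly at the times $jL$. Its value there is $H_j=(1-L\delta_0)^j$. For large $L_0$ we have $\theta\leq L\delta_0\leq\frac12$. Hence $H_j\geq2^{-j}$, and its broadcast sequence has an $(H_j,L)$-step at $jL$ for every $j\geq1$.

Apply Lemma \ref{lm.4} to the $k$ stages in turn. For every $j\geq1$, the last output agent has an event at some time $l\geq jL$ at which its state is at least $2^{-j}(1+\epsilon)^k$. The leader stays at $0$. The choice $j=1$ gives (ii), and the choice $j=\lfloor k\log_2(1+\epsilon)\rfloor$ gives (iii), for small $\beta$ and large $k$. \hfill$\Box$

\begin{rem}\label{rm.2}
The same orders of overshoot and slowdown occur under strongly connected topologies. Give the leader the source agent and the last output agent as neighbors, and a sufficiently small gain. On the finite time interval used above, its threshold is bounded away from zero because the source agent's broadcasts are positive. It therefore stays silent and arbitrarily close to $0$, and the other trajectories are unchanged. By continuity in $W$, the new periodic halving time lies between $T$ and $2T$.
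\end{rem}

\subsection{Systems with slowly decreasing thresholds}
By Theorem \ref{th.3}, no fixed threshold bounds $T_{\rm e}/T$ for all topologies and gains. A threshold which decreases very slowly does so. Let $\sigma_i(l)$ denote the parameter used in (\ref{trig}) at time $lh$.

\begin{thm}\label{th.4}
Suppose that $\tau=0$ and $0\leq\sigma_i(l)\leq\kappa^2/\ln^2(l+2)$ for all $i$ and $l$, where $0<\kappa\leq10^{-4}$. Then, for every digraph and all gains in $(0,\frac12)$,
\[
\sup_{l\in\mathbb{N}}\|x(l)-W^lx(0)\|_\infty\leq600\,\kappa\,\osc(x(0)).
\]
If $G$ has a spanning tree, then also $\|x(l)-c\one\|_\infty\leq8\cdot2^{-l/(4T)}\osc(x(0))$ and $T_{\rm e}\leq20T$.
\end{thm}
\textbf{Proof.} For $m\geq1$ let $M(m)=\max\{\|x(m)\|_\infty,\|y(m-1)\|_\infty\}$. Apply Lemma \ref{lm.3} with the single weight $\omega_m=1$ and
\[
\theta=\frac{\kappa}{2\ln(m+2)},\qquad r=4\ln(m+2),\qquad K=(m+2)^2 .
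\]
Then $r\theta=2\kappa$, $K^{1/r}\leq\frac53$ and $Z\leq3M(m)$. For $f=x$ and $f=y$, we obtain
\begin{equation}\label{d1}
\|f(m+k)-W^kx(m)\|_\infty\leq1000\,\kappa M(m),\qquad 0\leq k\leq(m+2)^2 .
\end{equation}
Fix $l\geq1$ and put $m=\lfloor\sqrt l\rfloor$. Let $\bar M$ be the largest of $\|x(j)\|_\infty$ and $\|y(j)\|_\infty$ over $j\leq l$. By (\ref{sys}),
\[
W^{l-m}x(m)-W^lx(0)=\sum_{j=0}^{m-1}W^{l-1-j}(I-W)e(j).
\]
By Lemma \ref{lm.1}(i), the norm of this sum is at most $2\kappa\bar M\,m/\sqrt{l-m+1}\leq3\kappa\bar M$. Together with (\ref{d1}), this shows that $x(l)$ and $y(l)$ lie within $1003\kappa\bar M$ of $W^lx(0)$. The same estimate holds at all earlier times, so $\bar M\leq1.12\|x(0)\|_\infty$. Shifting the states so that $\|x(0)\|_\infty=\frac12\osc(x(0))$ proves the first statement.

If $G$ has a spanning tree, shift instead so that $c=0$. Then $M(m)\leq2\,\osc(x(0))$ for all $m$. For $m\geq4T$, use (\ref{d1}) with $k=4T$ and $k=4T-1$, together with Lemma \ref{lm.1}(ii). This gives
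\[
M(m+4T)\leq(\tfrac14+1000\kappa)M(m)\leq\tfrac12M(m).
\]
The remaining statements follow by iteration. \hfill$\Box$

%======================================================================
\section{Systems with time delay}
%======================================================================
We return to constant thresholds and allow $\tau>0$. The delay acts as an additional broadcast error of the form (\ref{sys}). The time $T$ still refers to periodic communication without delay.

\begin{thm}\label{th.5}
Suppose that $G$ has a spanning tree, $0\leq\tau<h$ and (\ref{cond}) holds. Put $\theta_i=\frac12\sqrt{\sigma_i}+\delta_i\tau/h$, and use these numbers to define $\gamma$ by (\ref{gam}) and $\alpha$ as in Theorem \ref{th.2}. Then $\gamma>0$. There are $C,\lambda>0$, depending only on a positive lower bound for $\gamma$, such that every solution of (\ref{alg}) and (\ref{trig}) satisfies
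\[
\|z(t)-c\one\|_\infty\leq CT^\alpha\exp\Big(-\frac{\lambda t}{hT}\Big)\osc(z(0)),\quad t\geq0 .
\]
Moreover, $T_{\rm e}\leq CT(1+\alpha\ln T)$.
\end{thm}
\textbf{Proof.} By (\ref{cond}), $\delta_i+2\theta_i\leq\frac12(1+\sigma_i+2\delta_i+4\delta_i\tau/h)<1$. Now put $x(l)=z(lh+\tau)$. Integration of (\ref{alg}) gives $x(0)=y(0)$ and $x(l+1)=x(l)+(W-I)y(l)$. For $l\geq1$ it also gives
\[
x_i(l)-y_i(l)=z_i(lh)-y_i(l)+\frac{\delta_i\tau}h\sum_jp_{ij}[y_j(l-1)-y_i(l-1)].
\]
By (\ref{trig}) and the Cauchy--Schwarz inequality, the modulus of the right side is at most $\theta_i\sqrt{Q_i(l-1)}$. Thus (\ref{sys}) holds, and the proof of Theorem \ref{th.2} yields (\ref{r2}). Since $z$ is affine between the instants $lh+\tau$, the conclusions follow after enlarging $C$. \hfill$\Box$

%======================================================================
\section{Numerical example}
%======================================================================
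The overshoot which is iterated in Theorem \ref{th.3} can be checked by hand.

\begin{exmp}\label{ex.1}
Let $\tau=0$ and $\sigma_i=0.64$, so that $\theta_i=0.4$. A leader rests at $0$. Twenty-five agents start at $1$ and follow only the leader, with gain $0.005$; they first broadcast again at $l=81$. One more agent has these $26$ agents as neighbors, has gain $0.1$ and starts at $0.95$. Condition (\ref{cond}) holds.

The last agent rises by $0.1(25/26-0.95)=3/2600$ per period. Its threshold is $0.4\sqrt{0.965/26}\approx0.07706$, which is first exceeded at $l=67$. It then broadcasts $0.95+201/2600\approx1.027$ and keeps this broadcast value for $13$ periods. Under periodic communication, all states would remain in $[0,1]$.
\end{exmp}

%======================================================================
\section{Conclusion}
%======================================================================
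Consider the algorithm of \cite{LJZ} with a fixed threshold and a sufficiently small fixed parameter margin. Its worst halving time over all gains and all digraphs with a spanning tree has the order $T\ln T$, where $T$ is the halving time of periodic communication. The upper bound also covers the admissible delays. Without delay, a small threshold parameter decreasing like $1/\ln^2l$ restores the order $T$ and uses no global information.

Our lower bound needs gains on many scales, and we have not decided whether the logarithm is necessary for equal gains. The exact dependence of the slowdown on $\sigma$ is also open. Finally, the results concern convergence time and overshoot, and give no bound on the number of broadcasts saved.

\end{document}
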